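# Continuous Symmetric Scale-Free Gradient Rules Cannot Guarantee Strong Pareto Convergence Beyond Two Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le and Ta introduced MGDA++, which discards small gradients in order to reach strong or $\varepsilon$-Pareto optimal solutions of two smooth convex objectives. They left open the case of more objectives, and observed that the usual alternative, normalizing the gradients, has little theory behind it. We determine how far normalization can go. For two objectives, normalized MGDA with diminishing steps converges to a strong Pareto solution and needs no threshold. For $n\ge3$ objectives in dimension at least four (three if $n=3$), every continuous, symmetric rule that depends only on the gradient directions fails on some smooth convex problem, from some initial point, for all small step sizes. No filter on small gradients prevents this. If the rule improves some objective whenever a first-order Pareto improvement exists, then it circles among strictly dominated points of a strongly convex problem. For $n\ge4$ in dimension at least five, with small non-summable steps, the impossibility extends to continuous, symmetric, nonnegative combinations of the gradients for which only the set of stopping points is scale-free.

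## 1 Introduction

In cooperative multi-agent learning with separate rewards, the natural target is a Pareto optimal joint policy. The Multiple Gradient Descent Algorithm (MGDA) [2, 3] guarantees only weak Pareto optimality, since one agent that has converged can halt all the others. Le and Ta [1] address this with MGDA++, which ignores every gradient whose norm is below a threshold. Their convergence theorem covers two smooth convex objectives, and they propose a general number of objectives as future work.

A common threshold compares the rewards of different agents on one scale. Pareto optimality involves no such comparison: multiplying one reward by a positive constant leaves the Pareto set unchanged. It is therefore natural to normalize each gradient instead. This is common in practice [4], and Le and Ta mention it as a remedy whose support is mostly empirical.

We show that in this approach the restriction to two objectives cannot be removed. Making one particular method stall on three objectives is easy. The main content of this paper is that a continuous, symmetric, scale-free rule that does not stall must lose convergence instead, even on strongly convex problems, where weak and strong Pareto optimality coincide. We work in the smooth convex model of [1], and our contributions are the following.

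- For two objectives, normalized MGDA with steps $t/(k+1)$ converges to a strong Pareto solution from every initial point (Theorem 2).
- For $n\ge3$ objectives in dimension $m\ge4$, or $n=m=3$, every continuous, symmetric, scale-free rule has a problem and an initial point for which no iterate is $\varepsilon_0$-Pareto optimal, for some $\varepsilon_0>0$. This holds for all sufficiently small step sizes, and for any treatment of small gradients (Theorem 7). Neither continuity nor scale-freeness can be dropped.
- For $n\ge4$ and $m\ge5$, convergence also fails for continuous, symmetric, nonnegative combinations of the gradients that use their norms freely, provided the decision to stop is scale-free. Here the steps are small and non-summable (Theorem 9). This class contains MGDA++ itself, and the proof also covers per-objective gradient clipping.

To our knowledge, these are the first impossibility results for these classes of rules on smooth convex problems.

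## 2 Background and Motivations

### 2.1 Problem settings

We minimize $F=(F_1,\dots,F_n):\mathbb R^m\to\mathbb R^n$, where $F_i$ is the cost of agent $i$. Norms are Euclidean and $\preceq$ is the coordinatewise order. A point $x$ is *(strong) Pareto optimal* if $F(y)\preceq F(x)$ implies $F(y)=F(x)$. As in [1], it is *$\varepsilon$-Pareto optimal* if $F(x)\preceq F(x^*)+\varepsilon$ for some Pareto optimal $x^*$. For $\varepsilon>0$ it follows that

$$F(y)\preceq F(x)-2\varepsilon\ \text{ for some }y\quad\Longrightarrow\quad x\text{ is not }\varepsilon\text{-Pareto optimal}.\tag{1}$$

**Assumption 1** (the assumptions of [1]). Each $F_i$ is convex and $L$-smooth and attains its minimum $F_i^*$. The sublevel sets of $\sum_iF_i$ are bounded.

### 2.2 Aggregation rules

A *rule* is a map $A$ from tuples $g=(g_1,\dots,g_n)$ of nonzero vectors in $\mathbb R^m$ to $\mathbb R^m$. A *run of $A$ with threshold $\epsilon\ge0$* is a sequence such that

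$$x_{k+1}=x_k-t_kA\big(\nabla F_1(x_k),\dots,\nabla F_n(x_k)\big)\quad\text{whenever }\min_i\|\nabla F_i(x_k)\|>\epsilon .$$

The other iterations are unrestricted, and the steps $t_k\ge0$ may be chosen adaptively. MGDA++ produces a run of the rule that returns the shortest vector in the convex hull of the $g_i$.

**Definition 1.** A rule is

- *symmetric* if permuting its arguments does not change it and $A(Og_1,\dots,Og_n)=OA(g)$ for every orthogonal map $O$;
- *scale-free* if $A(c_1g_1,\dots,c_ng_n)=A(g)$ for all $c_i>0$;
- *conic* if $A(g)$ is always a nonnegative combination of the $g_i$;
- *progressive* if $\max_i\langle g_i,A(g)\rangle>0$ whenever there is a vector $d$ with $\langle g_i,d\rangle\ge0$ for all $i$ and with at least one of these inequalities strict.

Several familiar rules are continuous, symmetric and scale-free once they are applied to unit gradients. Examples are MGDA, MGDA with a common lower bound on its weights, PCGrad [5] averaged over its projection orders, and the plain sum. The sum of unit gradients is also progressive. The question of this paper is:

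> *For how many objectives can such a rule guarantee strong Pareto convergence?*

### 2.3 The difficulty with a third objective

Write $\mathbb R^m=\mathbb R^2\oplus Z$, with coordinates $(\xi,\eta)$ in the plane and $z\in Z$. Let $e_1$ be the unit vector in the $\xi$ direction. A *polygon* is a family of at least two unit vectors $\omega_j\in Z$ forming a regular polygon centered at $0$. An antipodal pair counts as a polygon.

Consider the orthogonal map that fixes $\mathbb R^2$, rotates the polygon by one vertex, and is $-I$ on the rest of $Z$. Its fixed space is exactly $\mathbb R^2$. We will combine such maps with the following consequence of symmetry:

$$\text{if an orthogonal map permutes the entries of }g,\text{ then it fixes }A(g).\tag{2}$$

**Lemma 1.** *Let $J$ be a proper subset of $\{1,\dots,n\}$, let $(\omega_j)_{j\in J}$ be a polygon, and let $\theta\in[0,\pi/2]$. There is a problem satisfying Assumption 1 whose gradients on the ray $\{\xi e_1:\xi\ge1\}$ are $e_1$ for $i\notin J$ and $\cos\theta\,e_1+\sin\theta\,\omega_j$ for $j\in J$. No point of this ray is $\frac14$-Pareto optimal.*

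*Proof.* Let $\psi(\xi)=\xi^2/2$ for $|\xi|\le1$ and $\psi(\xi)=|\xi|-1/2$ otherwise. Put $F_i=\psi(\xi)$ for $i\notin J$, and

$$F_j=\cos\theta\,\psi(\xi)+\sin\theta\,\langle\omega_j,z\rangle+\tfrac12(\eta^2+\|z\|^2)\qquad(j\in J).$$

Assumption 1 and the gradient formulas are immediate. Replacing $\xi\ne0$ by $0$ is a Pareto improvement. Hence, for $i\notin J$, we have $F_i=0$ on the Pareto set, whereas $F_i\ge1/2$ on the ray. ∎

For $\theta=\pi/2$, all gradients on the ray have norm one and $0$ lies in their convex hull. So MGDA++ with $\epsilon<1$ and normalized MGDA both stall as soon as $n=3$. A successful rule has to move at this tuple, and by continuity it then moves at nearby tuples where moving hurts the agents in $J$. We will arrange these losses into a cycle.

## 3 The limits of scale-free rules

### 3.1 Two objectives

Let $u_{i,k}=\nabla F_i(x_k)/\|\nabla F_i(x_k)\|$, with $u_{i,k}=0$ if the gradient vanishes. For $n=2$, by normalized MGDA we mean the bisector iteration $x_{k+1}=x_k-\frac{t_k}{2}(u_{1,k}+u_{2,k})$.

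**Theorem 2.** *Let $n=2$, let Assumption 1 hold, and suppose $\sum t_k=\infty$ and $\sum t_k^2<\infty$. Then the iterates of normalized MGDA are bounded and all their limit points are Pareto optimal. If $t_k=t/(k+1)$, the whole sequence converges.*

*Proof.* Since $\langle u_{i,k},u_{1,k}+u_{2,k}\rangle\ge0$, smoothness gives $F_i(x_{k+1})\le F_i(x_k)+Lt_k^2/2$. Put $E_k=\frac L2\sum_{j\ge k}t_j^2$. Then $F_i(x_k)+E_k$ decreases to a limit $\bar F_i$. Thus $F(x_k)\to\bar F$, the iterates are bounded, and the gradient norms along them are at most some $G>0$.

Let $F(y)\preceq\bar F$. We claim that for some $c>0$ and all large $k$,

$$\langle u_{i,k},x_k-y\rangle\ge(\bar F_i-F_i(y))/G-E_k/c.$$

If $\bar F_i=F_i^*$, then $y$ minimizes $F_i$, so the left side is nonnegative and the right side is not positive. If $\bar F_i>F_i^*$, convexity and boundedness give $\|\nabla F_i(x_k)\|\ge c$ for large $k$. The claim then follows from $\langle\nabla F_i(x_k),x_k-y\rangle\ge\bar F_i-E_k-F_i(y)$.

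With $\Delta=\sum_i(\bar F_i-F_i(y))$, we obtain

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-t_k(\Delta/G-2E_k/c)+t_k^2 .$$

Summing over $k$ excludes $\Delta>0$, so every limit point is Pareto optimal. If $t_k=t/(k+1)$, then $\sum t_kE_k<\infty$. Taking $y$ to be a limit point, we see that $\|x_k-y\|$ converges, necessarily to $0$. ∎

### 3.2 Three tools

The first two lemmas turn prescribed gradient directions into convex objectives. They use standard ideas from convexification [6] and smooth convex interpolation [7, 8]. We include proofs of the forms we need.

**Lemma 3.** *Let $h$ be $C^\infty$ near a compact set $\Gamma\subset\mathbb R^2$, and suppose that for every $x\in\Gamma$:*

(i) *$\nabla h(x)\ne0$, and $D^2h(x)(d,d)>0$ for all nonzero $d\perp\nabla h(x)$;*

(ii) *$\langle\nabla h(x),y-x\rangle<0$ for all $y\in\Gamma\setminus\{x\}$ with $h(y)\le h(x)$.*

*Then there are $\mu>0$ and a $C^\infty$ function $\chi$ with $\chi'>0$ such that $f=\chi\circ h$ satisfies*

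$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\mu\|y-x\|^2\tag{3}$$

*for all $x,y$ in a neighborhood of $\Gamma$.*

*Proof.* By (i) and compactness, $D^2h+\Lambda_0\nabla h\nabla h^\top$ is positive definite on $\Gamma$ for large $\Lambda_0$. Hence $H=e^{\Lambda_0h}$ has a uniformly positive definite Hessian within some distance $2\rho$ of $\Gamma$. It also satisfies (ii).

For $f=e^{\Lambda H}$ and $\Delta=H(y)-H(x)$,

$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle=\Lambda f(x)\Big[\frac{e^{\Lambda\Delta}-1}{\Lambda}-\langle\nabla H(x),y-x\rangle\Big].$$

The fraction is at least $\Delta$. For any $\Lambda>0$, this proves (3) when $x$ is within $\rho$ of $\Gamma$ and $\|y-x\|\le\rho$.

Now consider the compact set of pairs in $\Gamma$ with $\|y-x\|\ge\rho/2$. The bracket is continuous in $(x,y)$ and nondecreasing in $\Lambda$. As $\Lambda\to\infty$, it tends to $+\infty$ if $\Delta>0$, and by (ii) to a positive number if $\Delta\le0$. By compactness, a single $\Lambda$ makes it positive on all these pairs. By continuity, it is then bounded away from zero on pairs with $\|y-x\|\ge\rho$ in a small neighborhood of $\Gamma$. This proves (3) for the remaining pairs. ∎

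**Lemma 4.** *Let $f$ be $C^\infty$ near a compact set $N\subset\mathbb R^2$ and satisfy (3) on $N$. For every Lipschitz map $p:N\to Z$, there is a strongly convex function $\tilde f$ on $\mathbb R^m$ with Lipschitz gradient such that $\tilde f=f$ and $\nabla\tilde f=\nabla f+p$ on $N$.*

*Proof.* For $x\in N$ put $a_x=f(x)-\frac\mu2\|x\|^2$ and $g_x=\nabla f(x)-\mu x+p(x)$. The map $x\mapsto g_x$ is Lipschitz and $p(x)\perp\mathbb R^2$. So for large $M$ and all $x,y\in N$,

$$a_y-a_x-\langle g_x,y-x\rangle\ge\tfrac\mu2\|y-x\|^2\ge\tfrac1{2M}\|g_x-g_y\|^2.$$

Define the $(1/M)$-strongly convex function

$$\Phi(g)=\max_{y\in N}\Big\{\langle g,y\rangle-a_y+\tfrac1{2M}\|g-g_y\|^2\Big\}.$$

The preceding inequality says that, at $g=g_x$, the maximum is attained at $y=x$. Thus $x\in\partial\Phi(g_x)$ and $\Phi(g_x)=\langle g_x,x\rangle-a_x$. The conjugate $\Phi^*$ is therefore convex and $M$-smooth, with $\Phi^*(x)=a_x$ and $\nabla\Phi^*(x)=g_x$. Take $\tilde f=\Phi^*+\frac\mu2\|\cdot\|^2$. ∎

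**Lemma 5.** *Let $S\subset\mathbb R^2$ be built from finitely many closed sets $\{\phi_i\le0\}$ by unions and intersections. Let $V$ be a continuous planar vector field on a compact set $N\subset S$, and let each $\phi_i$ be $C^1$ near $N$. Suppose $\langle\nabla\phi_i,V\rangle<0$ at each point of $N\cap\partial S$ where $\phi_i=0$. Then there is $\bar t>0$ such that $x+tV(x)\in S$ for all $x\in N$ and $t\in[0,\bar t]$.*

*Proof.* Otherwise there are $x_j\in N$ and $t_j\downarrow0$ with $x_j+t_jV(x_j)\notin S$. Along a subsequence, $x_j\to x\in N\cap\partial S$ and $\phi_i(x_j)\le0<\phi_i(x_j+t_jV(x_j))$ for one fixed $i$. Then $\phi_i(x)=0$, and the mean value theorem gives $\langle\nabla\phi_i(x),V(x)\rangle\ge0$, a contradiction. ∎

### 3.3 A cycle in the plane

We construct three functions near an ellipse. Half of the ellipse is a steepest descent path of the first function, and the other half is one of the second. The gradient of the third always points in the same direction as that of whichever function is not being descended.

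Let $\Gamma$ be the ellipse $\gamma(s)=(\sqrt2\cos s,\sin s)$. Use coordinates $x=(1+r)\gamma(s)$, with $s$ taken modulo $2\pi$. Set

$$\delta=\tfrac1{100},\qquad s_1=\tfrac\pi6,\qquad s_2=s_1+\pi,\qquad I_1=[s_1-\delta,s_2+\delta],\qquad I_2=I_1+\pi .$$

The arcs $I_1$ and $I_2$ cover the circle and overlap within $\delta$ of $s_1$ and $s_2$.

**Proposition 6.** *There are an annulus $N=\{|r|\le r_0\}$ and functions $f_1,f_2,f_3$, of class $C^\infty$ near $N$, that satisfy (3) and have nonzero gradients on $N$. Their unit gradients $\nu_i$ have the following properties on $N$.*

(P1) *We have $\nu_3=\nu_2$ for $s\in I_1$ and $\nu_3=\nu_1$ for $s\in I_2$. Hence the field $u$, equal to $\nu_1$ for $s\in I_1$ and to $\nu_2$ for $s\in I_2$, is well defined. It equals $v:=\nu_3$ on the overlaps.*

(P2) *We have $u+v\ne0$ and $\langle\nabla s,u\rangle<0$. Moreover, $r\langle\nabla r,u\rangle>0$ whenever $r\ne0$.*

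*Proof.* We construct functions $h_1,h_2,h_3$ with these gradient directions and apply Lemma 3, which preserves the directions.

**Step 1: the first two functions.** Let

$$\beta_0(s)=-\frac{\langle\gamma,\gamma'\rangle}{\|\gamma'\|^2}=\frac{\sin s\cos s}{1+\sin^2s}.$$

This function is $\pi$-periodic, with $|\beta_0|\le1/2$, $|\beta_0'|\le2$ and $\beta_0(s_1)=\sqrt3/5$. In particular, $\beta_0>1/4$ within $3\delta$ of $s_1$ and $s_2$.

Choose a $C^\infty$ function $\alpha$ on the circle such that

- $\alpha'<0$ on $(s_1-2\delta,s_2+2\delta)$, with $\alpha'=-1$ on $I_1$;
- $\alpha'>0$ on $(s_2+2\delta,s_2+3\delta)$;
- $\alpha=0$ outside $(s_1-2\delta,s_2+3\delta)$.

Choose a $C^\infty$ function $\beta$ on the circle with $\beta=\beta_0$ on $I_1$ and $\beta>|\alpha'|/4$ off $I_1$. This is possible because $\beta_0>1/4$ at the endpoints of $I_1$. Then

$$\beta>|\alpha'|/4\quad\text{outside the arc }(s_1+3\delta,\ s_2-\delta).\tag{4}$$

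For a large constant $K$, define

$$h_1=\alpha(s)+\beta(s)r+Kr^2,\qquad h_2(x)=h_1(-x).$$

On $\Gamma$ we have $\langle\nabla h_1,\gamma'\rangle=\alpha'$ and $\langle\nabla h_1,\gamma\rangle=\beta$. Consequently,

$$\nabla h_1(\gamma(s))=-\gamma'(s)/\|\gamma'(s)\|^2\qquad(s\in I_1).\tag{5}$$

**Step 2: the third function.** Write $\alpha(s_1-\delta)=-2c$, so that $c>0$. Choose a $C^\infty$ function $\varphi$ with $\varphi'>0$ such that $\varphi(t)=t+\pi$ for $t\le-\pi-c$ and $\varphi(t)=t$ for $t\ge-c/2$. For small $|r|$ and $s\in I_1$, put

$$h_3=\begin{cases}\varphi\circ h_2,& s_1-\delta\le s\le s_1+1,\\ h_2,& s_1+\frac12\le s\le s_2+\delta.\end{cases}$$

The formulas agree where both apply, because $h_2$ vanishes on that part of $\Gamma$.

For $|s-s_1|\le\delta$ and small $|r|$, we have $h_2=h_1-\pi<-\pi-c$. Hence $h_3(x)=h_1(x)=h_2(-x)=h_3(-x)$ there. So $h_3$ extends to an even $C^\infty$ function near $\Gamma$, and (P1) holds.

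Write $\alpha_i(s)=h_i(\gamma(s))$ and $\beta_i(s)=\langle\nabla h_i(\gamma(s)),\gamma(s)\rangle$ for $i=1,2,3$. For $s\in I_1$, the pair $(\alpha_3',\beta_3)(s)$ is a positive multiple of $(\alpha',\beta)(s+\pi)$. By (4) and evenness,

$$\beta_3>|\alpha_3'|/4\quad\text{everywhere}.\tag{6}$$

**Step 3: condition (i).** The gradient of $h_1$ is nonzero on $\Gamma$, since $\beta>0$ wherever $\alpha'=0$. The vector $d=\beta\gamma'-\alpha'\gamma$ spans its orthogonal complement. The chain rule and $\gamma''=-\gamma$ give

$$D^2h_1(d,d)=2K\alpha'^2-2\alpha'\beta(\beta'-\alpha')+\beta^2(\alpha''+\beta).$$

At every zero of $\alpha'$ we have $\alpha''\ge0$ and $\beta>0$, so this expression is positive there. By compactness it is positive everywhere for large $K$. Thus (i) holds for $h_1$ and $h_2$. It also holds for $h_3$, which is locally $h_1$ or $h_2$ composed with a function of positive derivative.

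**Step 4: condition (ii).** It suffices to treat $i\in\{1,3\}$. Let $x=\gamma(s)$ and $y=\gamma(s+\tau)$, with $0<\tau<2\pi$ and $\alpha_i(s+\tau)\le\alpha_i(s)$. Since $y=\cos\tau\,\gamma(s)+\sin\tau\,\gamma'(s)$,

$$\langle\nabla h_i(x),y-x\rangle=(1-\cos\tau)\big[\alpha_i'(s)\cot(\tau/2)-\beta_i(s)\big].\tag{7}$$

The set $\{\alpha_1\ne0\}$ is one arc of length $\pi+5\delta$. The set $\{\alpha_3\ne0\}$ consists of two antipodal arcs of length $5\delta$. On each of these arcs, the function first strictly decreases from $0$ and then strictly increases back to $0$.

In both cases it follows that $\tau<\pi+5\delta$ if $\alpha_i'(s)<0$, and that $\tau>\pi-5\delta$ if $\alpha_i'(s)>0$. Since $\tan(5\delta/2)<1/4$, we get

$$\alpha_i'(s)\cot(\tau/2)\le|\alpha_i'(s)|/4 .$$

By (4) and (6), expression (7) is negative except possibly when $i=1$ and $s\in(s_1+3\delta,s_2-\delta)$.

In that case the bracket equals $-\cot(\tau/2)-\beta_0(s)$, and $\tau<s_2+3\delta-s<\pi$. If $s\le\pi/2$, then $\beta_0(s)\ge0$ and $\cot(\tau/2)>0$. If $s>\pi/2$, then $\cot(\tau/2)>\cot(\pi/3+3\delta/2)>1/2\ge|\beta_0(s)|$. The bracket is negative either way.

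**Step 5: property (P2).** By (5), $u=-\gamma'/\|\gamma'\|$ on $\Gamma$, so $\langle\nabla s,u\rangle<0$ there. At points of $\Gamma$ with $\alpha_3'\le0$ we have $\langle u,v\rangle\ge0$. At the other points, $s$ is within $3\delta$ of $s_1$ or $s_2$, so both $\langle u,\gamma\rangle$ and $\langle v,\gamma\rangle$ are positive. Hence $u+v\ne0$ on $\Gamma$. Both facts persist near $\Gamma$.

Finally, let $h_0=h_1-Kr^2$, which does not depend on $K$. For $s\in I_1$, the function $\langle\nabla r,\nabla h_0\rangle$ vanishes at $r=0$ by (5). Its absolute value is therefore at most $C|r|$ for $|r|\le1/2$, with $C$ independent of $K$. Also $\|\nabla r\|^2\ge1/2$, because $\langle\nabla r,\gamma\rangle=1$. Thus

$$r\langle\nabla r,\nabla h_1\rangle\ge(K-C)r^2\qquad(s\in I_1).$$

The same bound holds for $h_2$ on $I_2$. Fix $K>C$ large enough for Step 3, apply Lemma 3 to each $h_i$, and take $r_0$ small. ∎

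### 3.4 Three or more objectives

We now lift the cycle out of the plane. At each point, all objectives but one receive gradient components in $Z$, arranged as a polygon. Symmetry keeps the iterates in the plane. When these components are large, normalization nearly erases the planar parts of those gradients, so the rule follows the remaining objective.

**Theorem 7.** *Let $n\ge3$ and $m\ge4$, or let $n=m=3$. Let $A$ be a continuous, symmetric, scale-free rule, and let $\epsilon\ge0$. There are a problem satisfying Assumption 1, a point $x_0$ and constants $\varepsilon_0,\bar t>0$ such that no run from $x_0$ with threshold $\epsilon$ and steps in $[0,\bar t]$ has an $\varepsilon_0$-Pareto optimal iterate or limit point. More precisely, one of the following holds.*

(a) *The iterates stay at $x_0$, or move along a ray on which no objective decreases.*

(b) *All objectives are strongly convex. The iterates stay in a compact planar annulus, each point of which can be improved by $2\varepsilon_0$ in all objectives at once. If $\sum t_k=\infty$, they go around the annulus infinitely often.*

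*If $A$ is progressive, the problem can be chosen so that (b) holds.*

*Proof.* Fix a polygon $\omega_2,\dots,\omega_n$. For unit vectors $u,v\in\mathbb R^2$ and $\theta\in[0,\pi/2]$, let

$$T(u,v,\theta)=\big(u,\ \cos\theta\,v+\sin\theta\,\omega_2,\ \dots,\ \cos\theta\,v+\sin\theta\,\omega_n\big).$$

By (2), $A(T(u,v,\theta))\in\mathbb R^2$. When $v=u$, the reflection of the plane across $\mathbb Ru$ also fixes the tuple. Therefore

$$A(T(u,u,\theta))=\kappa(\theta)u$$

for a continuous function $\kappa$, which by rotational symmetry does not depend on $u$. If $A$ is progressive, then $\kappa>0$ everywhere, as we see by taking $d=u$ in Definition 1.

In both constructions below, the gradient norms are bounded away from zero on the set that contains the iterates. Multiplying $F$ by a large constant makes them exceed $\epsilon$ and does not change the updates. We may thus ignore the threshold.

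*Case 1: $\kappa(\theta)\le0$ for some $\theta$.* Use Lemma 1 with this $\theta$ and $J=\{2,\dots,n\}$, and start at $x_0=e_1$. Each update is $x_{k+1}=x_k-t_k\kappa(\theta)e_1$. The iterates stay on the ray, which gives (a).

*Case 2: $\kappa>0$ on $[0,\pi/2]$.* Take $N,f_i,u,v$ from Proposition 6. Let $\theta_0<\pi/2$ be chosen below. Let $\theta(s)\in[0,\theta_0]$ be a $C^\infty$ function that vanishes within $\delta/2$ of $s_1$ and $s_2$, and equals $\theta_0$ outside $I_1\cap I_2$. Put $f_i=f_3$ for $i>3$, and define on $N$

$$\begin{aligned}
p_1&=\mathbf 1_{[s_2,\,s_1+2\pi]}(s)\,\|\nabla f_1\|\tan\theta(s)\,\omega_2,\\
p_2&=\mathbf 1_{[s_1,\,s_2]}(s)\,\|\nabla f_2\|\tan\theta(s)\,\omega_2,\\
p_i&=\|\nabla f_3\|\tan\theta(s)\,\omega_i\qquad(3\le i\le n).
\end{aligned}$$

These maps are Lipschitz, because $\theta$ vanishes near the jumps of the indicators. Lemma 4 gives strongly convex objectives $F_i$ with Lipschitz gradients such that $F_i=f_i$ and $\nabla F_i=\nabla f_i+p_i$ on $N$. They satisfy Assumption 1.

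By (P1), the unit gradients at $x\in N$ form a permutation of $T(u(x),v(x),\theta(s))$. The update direction is therefore the continuous planar field

$$D(x)=A\big(T(u(x),v(x),\theta(s))\big).$$

On the overlaps $u=v$, so $D=\kappa(\theta(s))u$ is a positive multiple of $u$. Elsewhere $\theta(s)=\theta_0$. The tuple $T(u,v,\pi/2)$ does not depend on $v$, so uniform continuity gives

$$A(T(u,v,\theta_0))\to\kappa(\pi/2)u\quad\text{uniformly in }u,v\text{ as }\theta_0\to\pi/2.$$

Let $N_0=\{|r|\le r_0/2\}$. By (P2) and compactness, we can fix $\theta_0$ so that

$$r\langle\nabla r,D\rangle>0\ \text{ on }\partial N_0,\qquad\langle\nabla s,D\rangle<0\ \text{ on }N_0.$$

Lemma 5, applied to $V=-D$, shows that a run started in $N_0$ stays in $N_0$ if $\bar t$ is small. After reducing $\bar t$, the second inequality shows that step $k$ increases $s$ by at least a fixed positive multiple of $t_k$. This proves the winding claim.

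Each $\nabla f_i$ is a positive multiple of $u$ or $v$. Since $u+v\ne0$,

$$\langle\nabla f_i,u+v\rangle=\|\nabla f_i\|\,(1+\langle u,v\rangle)>0\quad\text{on }N.$$

By compactness there are $\tau,\varepsilon_0>0$ such that, for all $x\in N_0$, the point $y=x-\tau(u(x)+v(x))$ lies in $N$ and satisfies $F(y)\preceq F(x)-2\varepsilon_0$. Together with (1), this gives (b) and completes the proof. ∎

**Remark 1 (Step sizes and accuracy).** For $R\ge L$, replace $F(x)$ by $R^2F(x/R)/L$ and $x_0$ by $Rx_0$. The objectives become $1$-smooth, and the constants become $R^2\varepsilon_0/L$ and $R\bar t$. So the threshold, the accuracy and the upper bound on the steps can all be prescribed before the problem is chosen.

**Remark 2 (The hypotheses).** Scale-freeness cannot be dropped. The rule $\sum_ig_i$ is continuous and symmetric, and every minimizer of $\sum_iF_i$ is Pareto optimal. Continuity cannot be dropped either. To see this, we apply UPGrad [9] to the unit gradients.

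**Proposition 8.** *Let Assumption 1 hold, with $n$ arbitrary. Let $P_k$ be the projection onto the cone $\{d:\langle u_{i,k},d\rangle\ge0\text{ for all }i\}$, and set $x_{k+1}=x_k-\frac{t_k}n\sum_iP_ku_{i,k}$. If $\sum t_k=\infty$ and $\sum t_k^2<\infty$, then the iterates are bounded and every limit point is $\varepsilon$-Pareto optimal for all $\varepsilon>0$.*

*Proof.* Smoothness and the identity $\langle u,P_ku\rangle=\|P_ku\|^2$ give

$$F_i(x_{k+1})\le F_i(x_k)-\tfrac{t_k}n\|\nabla F_i(x_k)\|\,\|P_ku_{i,k}\|^2+\tfrac L2t_k^2.$$

Hence $F(x_k)$ converges and the iterates are bounded. Summing over $i$ and $k$ shows that, along a subsequence, $\|\nabla F_i(x_k)\|\,\|P_ku_{i,k}\|\to0$ for all $i$.

Let $y_k$ minimize $\sum_iF_i$ subject to $F(y)\preceq F(x_k)$. The points $y_k$ are Pareto optimal and bounded. By convexity, $x_k-y_k$ lies in the cone, so

$$F_i(x_k)-F_i(y_k)\le\|\nabla F_i(x_k)\|\,\|P_ku_{i,k}\|\,\|x_k-y_k\|.$$

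The right side tends to zero along the subsequence. Every limit point has objective vector $\lim_kF(x_k)$, and the claim follows. ∎

### 3.5 Rules that use the gradient norms

The MGDA direction depends on the norms of the gradients, but whether it vanishes does not. We say that a rule has *scale-free stopping* if $A(g)=0$ implies $A(c_1g_1,\dots,c_ng_n)=0$ for all $c_i>0$. From four objectives on, this weaker property is already an obstruction.

**Theorem 9.** *Let $n\ge4$, $m\ge5$ and $\epsilon\ge0$. Let $A$ be a continuous, symmetric, conic rule with scale-free stopping. There are a problem satisfying Assumption 1, a point $x_0$ and $\varepsilon_0,\bar t>0$ such that every run from $x_0$ with threshold $\epsilon$, steps in $[0,\bar t]$ and $\sum t_k=\infty$ has a limit point that is not $\varepsilon_0$-Pareto optimal. If $A$ is progressive, the objectives can be chosen strongly convex, with no such run converging.*

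*Proof.* In the construction below, the gradient norms along the run are at least an absolute constant $c_0>0$. To accommodate the threshold, we apply the construction to the rule $g\mapsto A(Mg)$, where $Mc_0>\epsilon$, and multiply the resulting objectives by $M$.

Write $Z=Z_1\oplus Z_2$ with $\dim Z_1=1$. Take polygons $\omega_1,\omega_2$ in $Z_1$ and $\omega_3,\dots,\omega_n$ in $Z_2$. For $a,a'\in\mathbb R^2$ and $b,b'\ge0$, let $A[a,b;a',b']$ denote the value of $A$ on the tuple with entries $a+b\omega_i$ for $i\le2$ and $a'+b'\omega_i$ for $i\ge3$. Rotating both polygons and using (2) shows that this value lies in $\mathbb R^2$. Since $A$ is conic,

$$A[a,b;a',b']=\lambda a+\lambda'a'\quad\text{for some }\lambda,\lambda'\ge0.\tag{8}$$

On the plane, define

$$w=\xi+\eta,\qquad\ell=\eta+\xi/2,\qquad Q=\tfrac12(\xi^2+w^2),\qquad f_\pm=Q\pm\xi.$$

Let $E$ be a sublevel set of $Q$ so large that $\|\nabla Q\|>1$ on $\partial E$ and the interior of $E$ contains $\{|\ell|\le1,\ |\eta|\le1\}$. Put $X=1+\max_E|\xi|$.

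**Step 1: either group can overrule the other.** If $A[e_1,0;0,1]=0$ or $A[0,1;e_1,0]=0$, then Lemma 1 with $\theta=\pi/2$ gives a problem on which the rule stalls. This cannot happen for a progressive rule.

Otherwise we claim that, for some $B\ge1$,

$$A[ce_1,0;\sigma e_1,B]\ \text{ and }\ A[\sigma e_1,B;ce_1,0]\ \text{ are positive multiples of }e_1\quad(1\le c\le X,\ |\sigma|\le X).\tag{9}$$

By continuity, $A[e_1,0;(\sigma/B)e_1,1]\ne0$ for all $|\sigma|\le X$ when $B$ is large. By scale-free stopping, the first vector in (9) is then nonzero. By (8), it is a multiple of $e_1$ that is positive at $\sigma=0$. By continuity it is positive throughout. The second vector is treated in the same way.

**Step 2: the objectives.** Let

$$V_+=-A[\nabla f_+,B;\nabla f_-,0],\qquad V_-=-A[\nabla f_+,0;\nabla f_-,B].$$

On the line $w=0$ we have $\nabla f_\pm=(\xi\pm1)e_1$. By (9) and reflection, on the part of this line in $E$, the field $V_+$ is a positive multiple of $e_1$ for $\xi\le0$, and $V_-$ is a negative multiple of $e_1$ for $\xi\ge0$. By continuity at the origin, there is $\rho\in(0,1]$ such that $\pm\langle\nabla\ell,V_\pm\rangle>0$ on the closure of

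$$U=\{|\ell|<\rho/4,\ |\eta|<\rho\}.$$

Let $b:E\to[0,B]$ be Lipschitz, with $b=B$ where $\ell\ge\rho/4$ and $b=0$ where $\ell\le-\rho/4$. Apply Lemma 4 on $E$, with data $(f_+,b\omega_i)$ for $i\le2$ and $(f_-,(B-b)\omega_i)$ for $i\ge3$.

The minimizer of $f_\pm$ has $\ell=\pm1/2$. So $\|\nabla f_+\|$ is bounded below by an absolute constant wherever $b<B$, and so is $\|\nabla f_-\|$ wherever $b>0$. This gives the bound $c_0$. The update on $E$ is $x\mapsto x+tV(x)$, where $V$ is a continuous planar field equal to $V_\pm$ on $\{\pm\ell\ge\rho/4\}$.

Moving from $(\xi,\eta)\in E$ to $(\xi,-\xi)\in E$ lowers every objective by $w^2/2$. If $V$ vanishes at a point with $w\ne0$, we start there and conclude by (1). Again, this cannot happen for a progressive rule.

On the line $w=0$ we have $\ell=-\xi/2$, and the points of this line outside $U$ satisfy $|\ell|\ge\rho/4$. At those points of $E$, the field $V$ is a positive multiple of $-\xi e_1$. We may therefore assume that $V\ne0$ on $N=E\setminus U$.

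**Step 3: the run is trapped in $N$.** By (8),

$$V=-(\lambda-\lambda')e_1-(\lambda+\lambda')\nabla Q,\qquad\lambda+\lambda'>0\ \text{ on }N.$$

On $\partial E$ we get $\langle\nabla Q,V\rangle\le(\lambda+\lambda')(\|\nabla Q\|-\|\nabla Q\|^2)<0$.

On the sides $\ell=\pm\rho/4$ of $U$, the field points strictly out of $U$ by the choice of $\rho$. On the sides $\eta=\pm\rho$, the quantity $w=2\ell-\eta$ has the sign opposite to $\eta$. The $\eta$-component of $V$ is $-(\lambda+\lambda')w$, so the field points strictly outward there too. Lemma 5, applied with $S=E$ and with $S=\mathbb R^2\setminus U$, shows that runs started in $N$ with small steps stay in $N$.

For small $c>0$, the set $N\cap\{|w|\le c\}$ splits into two disjoint compact parts, on each of which $\langle\nabla w,V\rangle$ has a constant sign and is bounded away from zero. If $\bar t$ is small, a step cannot jump between the parts. While the run is in one part, $w$ changes monotonically by at least a fixed multiple of $t_k$ per step. Since $\sum t_k=\infty$, we have $|w(x_k)|>c$ infinitely often.

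Some limit point therefore has $|w|\ge c$, and by (1) it is not $(c^2/4)$-Pareto optimal. Finally, the run cannot converge, because $V$ is continuous and nonzero on $N$ and $\sum t_k=\infty$. ∎

**Remark 3 (Clipping and partial normalization).** Scale-free stopping was used only to obtain (9). Consider $A(g)=\sum_i\zeta(\|g_i\|)g_i$, where $\zeta$ is continuous and positive and $\zeta(t)\to0$ as $t\to\infty$. For large $B$, the contribution of the group with components $B\omega_i$ in (9) tends uniformly to zero, so (9) holds. The conclusion of Theorem 9 therefore also applies to the sum of individually clipped gradients, and to $\sum_ig_i/\|g_i\|^a$ for every $a>0$.

## 4 Related works

**Gradient methods for several objectives.** The closest work is that of Le and Ta [1], whose assumptions and solution concept we use. Katrutsa et al. [4] study MGDA on unit gradients, including the bisector direction of Theorem 2, and prove convergence to Pareto stationarity. Our proof of strong convergence for that direction is a quasi-Fejér argument of a standard kind.

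Quinton and Rey [9] formalize aggregation rules. They prove that UPGrad converges to the Pareto front when the front is compact and the weights stay bounded, and Proposition 8 follows the outline of their argument. Hu, Ho and Yu [10] give general sufficient conditions on an aggregation rule, which in the convex case lead to weak Pareto optimality.

**Impossibility results in optimization.** Letcher [11] constructs a nonconvex two-player game on which a broad class of gradient methods cannot converge. Roy, So and Ma [12] show that first-order information is insufficient for a stationarity condition when a further objective is optimized over the Pareto set. In our examples all objectives are convex, all gradients are shared, and any Pareto optimal point would be accepted.

**Social choice.** The idea that aggregation fails without comparisons between agents goes back to Arrow and Sen [13]. Continuity and anonymity are the axioms of Chichilnisky's topological theory [14], which concerns a single act of aggregation. Local cycles of voting rules were studied by Schofield [15], and Roth [16] found a separation between two and three agents in bargaining. Benjamin et al. [17] proposed the sum of normalized gradients as a mechanism for adjusting policies. Theorem 7(b) applies to that sum.

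## 5 Conclusion

For two smooth convex objectives, normalization can replace the threshold of MGDA++ and gives exact strong Pareto convergence. With three or more objectives, in the dimensions of Theorem 7, no continuous, symmetric, scale-free rule has even the approximate guarantee, whatever it does with small gradients. With four or more objectives in dimension at least five, a continuous, symmetric, conic rule with that guarantee must let the scales of the rewards affect where it stops.

Our constructions start in a lower-dimensional invariant set, so they do not settle the behavior under random initialization. They concern the convex model, and we have not realized them as Markov games. It also remains open whether symmetry can be dropped, and whether Theorem 9 holds for three objectives.
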